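# One More Bin: Σ₂ᵖ-Hardness and Approximation Limits for Inverse Bin-Packing Number Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the cheapest perturbation of integer item sizes that makes the number of bins exactly $K$. Chung (2012) showed that reaching at most $K$ bins is NP-complete for optimal packings and polynomially solvable against Next Fit. We show that asking for one more bin moves both problems up one level of the polynomial hierarchy. For optimal packings and every fixed finite $p$, the problem under the $L_p$-norm is $\Sigma_2^p$-complete. It is also $\Sigma_2^p$-hard to approximate within $n^{1/p-\varepsilon}$, where $n$ is the number of items. This holds for $K=3$ and, separately, for polynomially bounded sizes. The exponent is tight for algorithms with an NP oracle, which can achieve the ratio $n^{1/p}$. Against Next Fit under the $L_1$-norm, raising the number of bins is NP-complete and admits an FPTAS.

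**Keywords:** Inverse Optimization, Bin-Packing Problem, Polynomial Hierarchy, Hardness, Approximation

## 1. INTRODUCTION

Once a list of items has been packed, it is natural to ask how much the sizes must grow before another bin is needed. The answer measures how reliable the current number of bins is. It is also the price that an opponent must pay to force an additional bin.

Chung (2012) defined an *inverse number problem* by requiring the value of the modified instance to equal a prescribed value. For bin packing, that paper studies the requirement of at most $K$ bins, called IBPN. It shows that the decision problem is NP-complete and excludes a constant additive error unless P = NP. It also gives an $O(n^2)$ dynamic program against Next Fit under the $L_1$-norm. The two requirements are equivalent when $K$ is below the current number of bins. When $K$ is above it, "at most $K$" holds with no perturbation, and the equality problem remains to be solved.

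Let $B$ be the bin capacity, $w\in\{1,\dots,B\}^n$ the item-size vector, and $1\le K\le n$. Write $\mathrm{OPT}(w)$ for the minimum number of bins and $\mathrm{NF}(w)$ for the number used by Next Fit. We minimize $\|w-w'\|_p$ over $w'\in\{1,\dots,B\}^n$ under one of three requirements:

- IBPN$^=$: $\mathrm{OPT}(w')=K$.
- IBPN$^=_{NF}$: $\mathrm{NF}(w')=K$, with $p=1$.
- IBP: a prescribed packing, feasible for $w$, is feasible and optimal for $w'$.

The optimal cost is denoted by $\beta$. An instance of the first two problems is *upward* if $K$ exceeds the current number of bins.

With an NP oracle, such as an exact bin-packing solver, IBPN can be solved exactly. Our main result is that, for finite $p$, such an oracle gives the ratio $n^{1/p}$ for IBPN$^=$ and no ratio $n^{1/p-\varepsilon}$, unless the polynomial hierarchy collapses. The lower bound also holds for IBP with three bins. We further show that polynomial solvability against Next Fit does not extend to upward instances unless P = NP.

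Inverse bin-packing problems were studied further by Chung and Park (2015). To our knowledge, the results above are new. When only the objective is perturbed, inverse mixed integer optimization is coNP-complete (Bulut and Ralphs, 2021), and many partial inverse problems are $\Sigma_2^p$-hard (arXiv:2612.35701, 2026). Closest to our three-bin construction, Grüne and Wulf (2025) proved that blocking all solutions of a subset sum instance with few items is $\Sigma_2^p$-complete. Our proof strengthens this to a gap of $n^{1-\varepsilon}$.

The use of dispersers to create $\Sigma_2^p$-hard gaps is due to Umans (1999). Ta-Shma *et al.* (2007) sharpened it to gaps $n^{1-\varepsilon}$ for problems on circuits and formulas. With three bins there is an additional difficulty: the items encoding the verifier can themselves be perturbed, and protecting them by replication would lose the exponent. We instead build a verifier that survives almost linearly many faults. It uses the routing ideas of Valiant and Brebner (1981) and Dwork *et al.* (1988).

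Section 2 contains the reductions, and Section 3 derives the approximation bounds. Next Fit is treated in Section 4, and Section 5 gives some open questions.

## 2. HARDNESS RESULTS OF IBPN$^=$

**Definition 1:** IBPN$^=_D$

*Instance:* A capacity $B$, a vector $w\in\{1,\dots,B\}^n$, a bin number $K\le n$, and an integer $H\ge0$.

*Question:* Does some $w'\in\{1,\dots,B\}^n$ satisfy $\|w-w'\|_p\le H$ and $\mathrm{OPT}(w')=K$?

**Proposition 1:** *For every fixed integer $p\ge1$, IBPN$^=_D$ is $\Sigma_2^p$-complete. It remains so for $K=\mathrm{OPT}(w)+1$ under either one of the restrictions $K=3$ and $B=O(n^{10})$. The decision version of IBP is $\Sigma_2^p$-complete even when the prescribed packing has three bins.*

The proof uses four lemmas. The first lets us replace equality by an inequality.

**Lemma 1:** *Let ALG be OPT or NF. Then ALG is nondecreasing in each size. If $K$ lies between $\mathrm{ALG}(w)$ and $\mathrm{ALG}(w')$, polynomially many evaluations of ALG give a vector $w''$ with $\mathrm{ALG}(w'')=K$ and $|w''_i-w_i|\le|w'_i-w_i|$ for all $i$.*

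**Proof:** $\mathrm{NF}(w)$ is the minimum number of consecutive blocks of size at most $B$ that partition the list. Indeed, by induction, the first $k$ bins of Next Fit cover at least as many items as the first $k$ blocks of any such partition. Both functions are therefore monotone, since a feasible partition stays feasible when sizes decrease.

If a unit increase overfills a bin, that bin has load $B+1$ and at least two items. Moving its last item to a separate bin restores feasibility. Hence a unit change alters ALG by at most one. Walk from $w$ to $w'$ by unit steps, one coordinate after another, and apply bisection along this walk. ∎

Consequently, an upward instance satisfies

$$\beta=\min\{\|e\|_p:\ e\in\mathbb Z^n_{\ge0},\ w_i+e_i\le B\text{ for all }i,\ \mathrm{ALG}(w+e)\ge K\}.\tag{1}$$

We will also use that $\|e\|_p^p\ge\sum_i e_i$ for such vectors.

**Definition 2:** A *rooted formula* consists of a CNF formula $\Psi$ and a set $P$ of its variables. Each clause has at most three literals and is satisfied by the all-zero assignment. The *size* $N$ is the number of variables plus the number of clauses. A *solution* is a satisfying assignment in which exactly one variable of $P$ equals 1. A set of variables is *blocking* if every solution sets one of them to 1. The minimum size of a blocking set is denoted by $\tau$.

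We reduce from the $\Sigma_2^p$-complete problem of deciding sentences

$$\exists u\in\{0,1\}^s\ \ \forall v\in\{0,1\}^s:\ \varphi(u,v),\tag{2}$$

where $\varphi$ is a Boolean formula (Stockmeyer, 1976). By adding unused variables, we may assume that $\varphi$ has length at most $s$ and that $s$ exceeds any given constant.

**Lemma 2:** *Fix $0<\varepsilon<1$. From (2) one can compute in polynomial time an integer $h\ge1$ and a rooted formula of size $N\ge s$ with at least one solution, such that $\tau\le h$ if (2) is true and $\tau>hN^{1-\varepsilon}$ if (2) is false.*

**Proof:** We use the following consequence of the extractor theorem of Guruswami *et al.* (2009), taken with error $1/4$.

> For every fixed $0<\alpha<1$ and all $1\le k\le\ell$, there is a map $E:\{0,1\}^\ell\times\{1,\dots,D\}\to\{0,1\}^{k'}$ with $k'\ge(1-\alpha)k$ and the following property. For every $U\subseteq\{0,1\}^\ell$ with $|U|\ge2^k$, the image of $U\times\{1,\dots,D\}$ contains at least three quarters of $\{0,1\}^{k'}$. Both $D$ and the time needed to evaluate $E$ are bounded by polynomials in $\ell$ that depend only on $\alpha$.

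*Step 1: Labels and locations.* Fix an integer $c\ge9/\varepsilon$. A *label* is a binary word $u$ of length at most $s$, encoded as $0^{s-|u|}1u$. Labels thus correspond bijectively to the nonzero strings of length $s+1$.

Take $\alpha=1/c$ and $\ell=s+1$. Choose a constant $a$, depending only on $c$, such that for all $k\le\ell$ we have $D\le s^a$, and a circuit of size $s^a$ can test whether some $E(u,j)$ begins with a given string. Let $q=2^t$ be the least power of two with $q\ge s^{a+2}$. Put $k=ct-4$, which is at most $\ell$ for large $s$.

The set of *locations* is $V=\{1,\dots,q\}^c$, identified with $\{0,1\}^{ct}$. Let $R=|V|=q^c$, so that $2^k=R/16$. Note that $k'\ge ct-t-4$. Let $\Gamma(u)$ be the set of locations that agree with some $E(u,j)$ in their first $ct-t-4$ bits. Then $1\le|\Gamma(u)|\le16qs^a$, and

$$\Big|\bigcup_{u\in U}\Gamma(u)\Big|\ge\frac{3R}4\quad\text{for every set }U\text{ of }R/16\text{ labels}.\tag{3}$$

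*Step 2: The formula.* Put $2cq$ *nodes* at each location. Join two distinct nodes by arcs in both directions if their locations differ in at most one coordinate. Each arc carries $s+1$ variables, which either are all zero or encode a label, called a *message*. Each node $g$ also has a root bit $r_g$, a stop bit $b_g$, and a string $v_g\in\{0,1\}^s$. Let $P$ be the set of root bits.

Every node must be idle or active. It is *idle* if its own variables and those of all incident arcs are zero. An *active* node *holds* a label $u$ in one of two ways: either $r_g=1$, it receives no message, and $u$ is the empty word; or $r_g=0$ and it receives exactly one message, namely $u$. It must also do one of the following.

- *Forward:* it sends exactly one message, $u$.
- *Split:* $|u|<s$, and it sends exactly two messages, $u0$ and $u1$.
- *Stop:* it sends nothing, $b_g=1$, and its location belongs to $\Gamma(u)$.
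- *Refute:* it sends nothing, $|u|=s$, and $\varphi(u,v_g)$ is false.

A node has $O(q^2)$ neighbors, so its rule is checked by a circuit of fan-in two and size $O(q^2s+s^a)=O(q^3)$. For each gate, introduce a variable that equals 1 exactly when the gate differs from its value on the all-zero input. Express the gate relations and the acceptance of each circuit by clauses of at most three literals. This defines $\Psi$.

The all-zero assignment satisfies $\Psi$, and the gate variables of an idle node are zero. For large $s$ we have $s\le N\le q^{c+5}$. A solution always exists: one root node located in $\Gamma(\text{empty word})$ stops, and all other nodes are idle. Set $h=q^3$.

*Step 3: True sentences.* Let $u^*$ witness (2). Let $Y$ consist of the stop bits of all nodes located in $\Gamma(u)$ for some prefix $u$ of $u^*$. For large $s$,

$$|Y|\le(s+1)\cdot16qs^a\cdot2cq\le q^3.$$

In any solution, start at the root node and follow messages that are prefixes of $u^*$. No node repeats, because the root receives no message and every other node receives at most one. The walk therefore ends at a node that stops or refutes. It cannot refute $u^*$, so it stops, and its stop bit lies in $Y$. Hence $\tau\le h$.

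*Step 4: False sentences.* Suppose that (2) is false, and let $Z$ be any set of at most $q^{c-1}$ variables. We construct a solution that vanishes on $Z$. This suffices, because

$$hN^{1-\varepsilon}\le q^{3+(c+5)(1-\varepsilon)}\le q^{c-1}.$$

Assign each variable to its node, using the tail for an arc variable. Let $F$ be the set of locations of the nodes to which $Z$ is assigned. For large $s$ we have $|F|\le R/(16(c+1))$.

For $x,y\in V$ and $0\le j\le c$, put

$$\pi_j(x,y)=(y_1,\dots,y_j,x_{j+1},\dots,x_c).$$

Call $(x,y)$ *clear* if no $\pi_j(x,y)$ lies in $F$. Call $x$ *good* if $(x,y)$ is clear for at least $3R/4$ locations $y$. For a uniformly random pair, each $\pi_j(x,y)$ is uniform, so at most $1/16$ of all pairs are not clear. Thus at most $R/4$ locations are not good. Good locations lie outside $F$.

We grow a binary tree of labels and place its labels at distinct good locations. Start with the empty word, and process each created label $u$ as follows.

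- If $\Gamma(u)$ contains an unused good location, place $u$ there and make it a leaf.
- Otherwise call $u$ *obstructed* and place it at any unused good location. If $|u|<s$, create its children $u0$ and $u1$.

While fewer than $R/16$ labels are obstructed, fewer than $R/8$ labels have been created, so an unused good location exists. Suppose that the number of obstructed labels reaches $R/16$. At that moment, all their sets $\Gamma(u)$ consist of locations that are used or not good. There are fewer than $R/8+R/4$ such locations, which contradicts (3). The process therefore completes the tree.

Next we route the tree edges. For an edge whose ends are placed at $x$ and $x'$, at least $R/2$ locations $y$ make both $(x,y)$ and $(x',y)$ clear. Choose one uniformly, independently for each edge, and use the route

$$x=\pi_0(x,y),\ \dots,\ \pi_c(x,y)=y=\pi_c(x',y),\ \dots,\ \pi_0(x',y)=x'.$$

This route avoids $F$ and has $2c-1$ inner entries.

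Fix $z\in V$ and $j$. The equation $\pi_j(x,y)=z$ is possible for only $q^j$ locations $x$, each of which is an end of at most three tree edges. For each such end, the equation holds with probability at most $q^{c-j}/(R/2)=2q^{-j}$. Hence the expected number of routes through $z$ is at most $\mu=6(c+1)$. By independence and a union bound over sets of $q$ routes, at least $q$ routes pass through $z$ with probability at most $\mu^q/q!$. This is less than $1/R$ for large $s$. So we can choose the routes with fewer than $q$ passing through each location.

Give every tree label, and every inner entry of every route, its own node at the corresponding location. This requires at most $1+(2c-1)(q-1)\le2cq$ nodes per location. Send the label of each child along the route from its parent, and let the inner nodes forward it.

The node of the empty word is the root. Unobstructed labels stop, and obstructed labels of length less than $s$ split. Obstructed labels of length $s$ refute, which is possible because (2) is false. All remaining nodes are idle, including those located in $F$. This solution vanishes on $Z$. ∎

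The next two lemmas translate blocking sets into perturbations.

**Lemma 3:** *From a rooted formula that has a solution, one can construct in polynomial time an instance of IBPN$^=$ with $n=O(N)$, $\mathrm{OPT}(w)=2$ and $K=3$, such that $\tau/3\le\beta^p\le\tau$ for every finite $p$. The same bounds hold for an instance of IBP on these items with three prescribed bins.*

**Proof:** Consider a clause with variables $x_i$, $i\in I$. Introduce a 0–1 unknown $y_\sigma$ for each nonzero assignment $\sigma\in\{0,1\}^I$ that satisfies it, and one further 0–1 unknown $y$. Impose

$$x_i=\sum_\sigma\sigma_iy_\sigma\quad(i\in I),\qquad\sum_\sigma y_\sigma=y.$$

Do this for every clause, and require that the variables of $P$ sum to 1. The 0–1 solutions of this system correspond to the solutions of the rooted formula. The new unknowns of a clause vanish whenever its variables do.

Call all the unknowns $x_1,\dots,x_m$. Then $\tau\le m\le8N$, and we may assume $m\ge2$. On a 0–1 vector, the two sides of an equation differ by at most $m+1$. Multiplying equation $r$ by $(m+2)^r$ and adding therefore gives one equivalent equation $\sum_ia_ix_i=b$.

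Put $G=2(\sum_i|a_i|+|b|)+1$ and $B=2m(3mG+b)$. Create

- an item of size $2m(G+a_i)$ for each unknown $x_i$;
- $4m$ dummy items of size $2mG$;
- one special item of size $2m(mG+2b-\sum_ia_i)-m$.

All sizes are positive, and their sum is $2B-m>B$. Call the non-special items *ordinary*. By the choice of $G$, a set of ordinary items has total size $B$ exactly when it has $3m$ members and its non-dummy members form the support of a solution.

For IBP, prescribe one bin for the special item and two bins with at most $3m-1$ ordinary items each. Each of these bins has load at most $2m((3m-1)G+\sum_i|a_i|)\le B-2m$.

Let $e\ge0$ be an integer vector with $\sum_ie_i\le m$. We claim that $w+e$ fits into two bins if and only if the support of some solution contains no raised item.

Suppose that $w+e$ fits. Both bins have original load in $[B-m,B]$. The original load of the bin without the special item is a multiple of $2m$, so it equals $B$. This bin contains no raised item and yields the required solution. Conversely, given such a solution, complete its support to $3m$ items with unraised dummies, of which there are at least $3m$. These fill one bin. The other items have new total size at most $(B-m)+m$. The claim follows, and $e=0$ shows that $\mathrm{OPT}(w)=2$.

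Raising the items of a minimum blocking set by one unit each destroys all two-bin packings and keeps the prescribed packing feasible. Hence $\beta^p\le\tau$ in both problems.

Conversely, suppose that $\mathrm{OPT}(w')=3$, and let $e$ be the positive part of $w'-w$. Then $w+e$ does not fit into two bins. If $\sum_ie_i>m$, then $\|e\|_p^p>\tau$. Otherwise the raised items meet the support of every solution. Discard the dummies, and replace each clause unknown by the at most three variables of its clause. This gives a blocking set, so $\tau\le3\sum_ie_i\le3\|w-w'\|_p^p$. ∎

**Lemma 4:** *From a rooted formula that has a solution, one can construct in polynomial time an instance of IBPN$^=$ with $n=O(N)$, $B=O(n^{10})$ and $K=\mathrm{OPT}(w)+1$, such that $\beta^p=\tau$ for every finite $p$.*

**Proof:** Call the variables of $\Psi$ *marked*. Add the gate clauses of a linear-size circuit enforcing that exactly one variable of $P$ equals 1. Then replace the occurrences of each repeated variable by separate copies linked by a cycle of implications, identifying the original variable with one copy. We obtain a formula $\Phi$ of size $O(N)$, with at most three literals per clause and at most two occurrences of each literal. Its satisfying assignments, restricted to the marked variables, are exactly the solutions.

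We adapt the graph-balancing gadget of Ebenlendr *et al.* (2014). Create a vertex for each literal and each clause of $\Phi$. Join $x$ to $\bar x$ by a *heavy* edge of weight $6N$, and join each clause to its literals by *light* edges of weight $2N$. Define capacities by

$$\mathrm{cap}(v)=\begin{cases}(2k-1)N&\text{if $v$ is a clause with $k$ literals,}\\6N&\text{if $v=\bar x$ for a marked variable $x$,}\\7N&\text{if $v$ is any other literal.}\end{cases}$$

An *allocation* gives each edge to one of its ends without exceeding any capacity.

Given an allocation, declare a literal false when it receives its heavy edge. A false literal receives no light edge, and no clause receives all its edges. The assignment therefore satisfies $\Phi$.

Conversely, take a satisfying assignment. Give each heavy edge to its false literal. Give each light edge to its literal if that literal is true, and to its clause otherwise. This is an allocation with the following property:

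(∗) Every vertex has spare capacity at least $N$, except the vertices $\bar x$ with $x$ marked and $x=1$.

Add one-ended edges of weight zero until every vertex meets exactly three edges. Number the edges $1,\dots,\nu$, and put

$$Q=3\nu^3+1,\qquad\gamma(j)=Q^3+jQ^2+j^2Q+j^3,\qquad M=8N,\qquad B=9MQ^3+7N.$$

A sum of three codes $\gamma(j)$ is less than $4Q^3$ and involves no carry in base $Q$. Any multiset of codes with the same sum therefore has three members, and their indices have the same first three power sums. By Newton's identities, it is the same multiset.

For every edge $j$, create an item of size $M\gamma(j)$. If $j$ has two ends, create a second item of size $M\gamma(j)+\mathrm{weight}(j)$. For every vertex $v$, with edges $j_1,j_2,j_3$, create a *head* item of size

$$M\big(9Q^3-\gamma(j_1)-\gamma(j_2)-\gamma(j_3)\big)+7N-\mathrm{cap}(v).$$

Let $K-1$ be the number of vertices. The bounds on $n$ and $B$ are immediate.

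Every head exceeds $B/2$, so a packing into $K-1$ bins has one head per bin. In each bin, the coefficients of $M$ sum to at most $9Q^3$. Over all items they sum to $9Q^3(K-1)$, so equality holds in each bin. The bin of $v$ thus contains exactly one item of each edge at $v$ and no other edge item. Its free space is $\mathrm{cap}(v)$ minus the weights that it receives. Hence packings into $K-1$ bins correspond to allocations, and $\mathrm{OPT}(w)=K-1$.

Let $Y$ be a minimum blocking set, and raise the head of $\bar x$ by one for each $x\in Y$. These vertices can no longer receive their heavy edges. A packing into $K-1$ bins would give a solution vanishing on $Y$, which is impossible. By (1), $\beta^p\le\tau$.

Conversely, let $e\ge0$ be an integer vector with $\sum_ie_i<\tau\le N$. Associate with each marked variable $x$ the head of $\bar x$ and the items of the edges at $\bar x$. No item is associated with two variables. Fewer than $\tau$ marked variables are therefore associated with raised items, and some solution sets them all to zero. By (∗), the corresponding packing remains feasible for $w+e$. Hence $\beta^p\ge\tau$. ∎

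**Proof of Proposition 1:** For membership, guess $w'$ and a packing into $K$ bins, check the cost, and check universally that no packing into $K-1$ bins is feasible. For IBP, use the prescribed packing.

For hardness, apply Lemma 2 followed by Lemma 3 or Lemma 4, and set $H=\lceil h^{1/p}\rceil\le2h^{1/p}$. Then

$$\text{(2) true}\ \Rightarrow\ \beta\le H,\qquad\qquad\text{(2) false}\ \Rightarrow\ \beta>\frac H2\Big(\frac{N^{1-\varepsilon}}3\Big)^{1/p}.\tag{4}$$

The last quantity exceeds $H$ for large $N$. ∎

The value $K=3$ is the smallest for which upward instances are hard. For $K=2$, it is optimal to spread a total increase of $B+1-\sum_iw_i$ as evenly as possible. Moreover, the two restrictions in Proposition 1 cannot be imposed together unless NP $=\Sigma_2^p$. For fixed $K$ and polynomially bounded $B$, dynamic programming tests $\mathrm{OPT}(w')=K$ in polynomial time.

## 3. APPROXIMATION RESULTS OF IBPN$^=$

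Deciding whether $\beta=0$ is already NP-hard, so no polynomial-time algorithm has a finite ratio unless P = NP. We therefore allow an NP oracle, which removes the difficulty of bin packing itself.

**Proposition 2:** *In polynomial time with an NP oracle, IBPN$^=$ can be approximated within $n^{1/p}$ for every fixed integer $p\ge1$, and solved exactly for $p=\infty$.*

**Proof:** Suppose first that $K\le\mathrm{OPT}(w)$. The existence of a vector of bounded cost that fits into at most $K$ bins is an NP question. Binary search and prefix search find an optimal such vector or detect infeasibility. Lemma 1 then makes the bin number exactly $K$ at no extra cost.

For an upward instance, use binary search to find the least integer $\delta$ such that the sizes $\min\{w_i+\delta,B\}$ need at least $K$ bins. By monotonicity, every feasible vector raises some item by at least $\delta$, so $\beta\ge\delta$. Lemma 1 gives a feasible vector that changes each size by at most $\delta$. Its cost is at most $n^{1/p}\delta$, or $\delta$ when $p=\infty$. ∎

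This algorithm ignores which items are worth raising. Nevertheless, its exponent cannot be improved.

**Proposition 3:** *Fix an integer $p\ge1$ and $0<\varepsilon<1/p$. It is $\Sigma_2^p$-hard to distinguish $\beta\le H$ from $\beta>n^{1/p-\varepsilon}H$. This holds for IBPN$^=$ under either restriction of Proposition 1, and for IBP with three bins. Hence no polynomial-time algorithm with an NP oracle achieves the ratio $n^{1/p-\varepsilon}$ for these problems, unless the polynomial hierarchy collapses to $\mathrm P^{\mathrm{NP}}$.*

**Proof:** Use (4) with $\varepsilon/2$ in place of $\varepsilon$. The gap is $\Omega(N^{1/p-\varepsilon/2})$. Since $n=O(N)$, it exceeds $n^{1/p-\varepsilon}$ for large $N$. An algorithm with that ratio would decide (2) in $\mathrm P^{\mathrm{NP}}$. ∎

The proof of Lemma 3 also shows that the least number of ordinary items meeting every set of ordinary items of total size $B$ lies between $\tau/3$ and $\tau$. Thus the subset sum blocking problem of Grüne and Wulf (2025) is $\Sigma_2^p$-hard to approximate within $n^{1-\varepsilon}$.

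## 4. IBPN$^=$ AGAINST A SPECIFIC ALGORITHM

Next Fit keeps one bin open and replaces it when the next item does not fit. Raising the first item of a bin has two effects: it helps to close the preceding bin, and it helps to fill the current one. This links the decisions made along the whole list.

**Proposition 4:** *The decision version of IBPN$^=_{NF}$ is NP-complete, even when $K=\mathrm{NF}(w)+1$.*

**Proof:** Membership in NP is clear. Let $c_1,\dots,c_k$ be an instance of the partition problem (Garey and Johnson, 1979), and put $A=1+\sum_ic_i$ and $m=2k$. Let $a_1,\dots,a_m$ consist of the numbers $A+c_i$ and $k$ copies of $A$. Then $A\le a_j\le2A$. Some signed sum $\sum_j\pm a_j$ vanishes if and only if the partition instance is positive: the multiples of $A$ must cancel separately, and the copies of $A$ can always be signed to cancel them.

Set

$$S=\sum_ja_j,\qquad X=4mA,\qquad H=mX,\qquad T=25m^2A,\qquad B=T-1,\qquad K=m+2.$$

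Let $d_j=3a_j+X$ for $1\le j\le m$, and let $d_0=d_{m+1}=0$. The list is

$$F_0,\ \ 2a_1,2a_1,\ \ F_1,\ \ 2a_2,2a_2,\ \ \dots,\ \ 2a_m,2a_m,\ \ F_m.$$

Here $F_j$ is a block of *fillers* with total size $T-d_j-d_{j+1}>0$. All its fillers have size $A$, except possibly one smaller filler. The list has $O(m^3)$ items and total size

$$W=(m+1)T-2S-2H.$$

Suppose that $e\ge0$, $\sum_ie_i\le H$ and $\mathrm{NF}(w+e)\ge K$. Let $s_0=1,s_1,\dots,s_m$ be the first items of the first $m+1$ bins, and let $s_{m+1}=n$. Each of the $m+1$ intervals $[s_j,s_{j+1}]$, with both ends included, has new total size at least $T$. Adding these inequalities gives

$$\sum_ie_i+\sum_{j=1}^me_{s_j}+\sum_{j=1}^mw_{s_j}\ \ge\ (m+1)T-W=2H+2S.\tag{5}$$

No pair $2a_i,2a_i$ contains two of $s_1,\dots,s_m$, since that pair would form an interval of size at most $8A+H<T$. Every filler is smaller than every pair item. Hence $\sum_{j=1}^mw_{s_j}\le2S$, with equality only if $s_j$ belongs to the $j$-th pair for every $j$.

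The other two sums in (5) are each at most $H$, so equality holds throughout. Thus $\sum_ie_i=H$, only $s_1,\dots,s_m$ are raised, $s_j$ belongs to the $j$-th pair, and every interval has size exactly $T$.

Put $\sigma_j=1$ if $s_j$ is the first item of its pair, and $\sigma_j=-1$ otherwise. Write $e_{s_j}=X+\xi_j$. The $j$-th pair contributes $d_j+\xi_j-\sigma_ja_j$ to the interval on its left, and $d_j+\xi_j+\sigma_ja_j$ to the interval on its right. All intervals have size $T$ exactly when

$$(\xi_j+\sigma_ja_j)+(\xi_{j+1}-\sigma_{j+1}a_{j+1})=0\qquad(0\le j\le m),\tag{6}$$

where terms with index $0$ or $m+1$ are zero. The first $m$ equations are equivalent to

$$\xi_j+\sigma_ja_j=2\sum_{i=1}^j(-1)^{j-i}\sigma_ia_i\qquad(1\le j\le m).\tag{7}$$

The last equation then says that $\sum_{i=1}^m(-1)^{m-i}\sigma_ia_i=0$. So the partition instance is positive.

Conversely, suppose that it is positive. Choose the signs $\sigma_i$ so that this last sum vanishes, choose $s_j$ accordingly, and define $\xi_j$ by (7). Then $|\xi_j|\le2S\le X$. Raising $s_j$ by $X+\xi_j\ge0$ gives it a size of at most $4A+2X\le B$. Adding the equations (6) shows that $\sum_j\xi_j=0$, so the cost is $H$. Each interval has size $T>B$, so $s_0,\dots,s_{m+1}$ lie in $m+2$ different bins. By (1), $\beta\le H$.

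Finally, $W>mT$ gives $\mathrm{NF}(w)\ge m+1$. The equality $\sum_ie_i=H$ derived above excludes $e=0$. Hence $\mathrm{NF}(w)=K-1$. ∎

In contrast to Proposition 3, this hardness does not prevent good approximations.

**Proposition 5:** *Upward instances of IBPN$^=_{NF}$ admit an FPTAS.*

**Proof:** Fix $0<\varepsilon\le1$, and let $\kappa=\lceil2n/\varepsilon\rceil+n$. For each power of two $\delta\le B$, consider the vectors with sizes $\min\{w_i+k_i\delta,B\}$, where the $k_i$ are nonnegative integers with $\sum_ik_i\le\kappa$.

Describe a state of Next Fit by the number $b$ of bins and the load $l$ of the open bin, and order states lexicographically. Adding an item of size $x$ preserves this order. For equal bin numbers this is immediate. If $b<b'$, the successor of $(b,l)$ is at most $(b+1,x)$, while the successor of $(b',l')$ is at least $(b',x)$.

It therefore suffices to store, for each $i$ and each $k\le\kappa$, the largest state reachable after $i$ items with $k_1+\dots+k_i=k$. In $O(n\kappa^2)$ operations, this finds a vector that uses at least $K$ bins and minimizes $\sum_ik_i$, if there is one. Take the cheapest vector found over all $\delta$, and apply Lemma 1.

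For the analysis, let $\delta$ be the largest power of two not exceeding $\max\{1,\varepsilon\beta/n\}$. This value is tried, because $\beta\le nB$. If $\delta=1$, then $\beta\le\kappa$ and the result is optimal. Otherwise, round the increments of an optimal vector in (1) up to multiples of $\delta$. By monotonicity, at least $K$ bins are still used. Moreover, $\sum_ik_i\le\beta/\delta+n\le\kappa$. The vector found thus costs at most $\beta+n\delta\le(1+\varepsilon)\beta$. ∎

## 5. CONCLUSIONS

The complexity of an inverse bin-packing number problem depends on the direction in which the number must move. For optimal packings and finite $p$, lowering it is NP-complete, whereas raising it by one is $\Sigma_2^p$-complete. Unless the polynomial hierarchy collapses, $1/p$ is the exact approximation exponent for algorithms with an NP oracle. Against Next Fit under the $L_1$-norm, raising the number is NP-complete but admits an FPTAS.

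Our three-bin reduction uses the integrality of the perturbed sizes, and we leave the corresponding question for real perturbations open. We also do not know the complexity of upward instances against Next Fit for $1<p<\infty$.

## REFERENCES

Bulut, A. and T. K. Ralphs, "On the Complexity of Inverse Mixed Integer Linear Optimization," arXiv:2104.09002, 2021.

Chung, Y., "Inverse Bin-packing Number Problems: NP-Hardness and Approximation Algorithms," *Management Science and Financial Engineering* 18, 2 (2012), 19-22.

Chung, Y. and M.-J. Park, "Notes on Inverse Bin-Packing Problems," *Information Processing Letters* 115 (2015), 60-68.

Dwork, C., D. Peleg, N. Pippenger, and E. Upfal, "Fault Tolerance in Networks of Bounded Degree," *SIAM Journal on Computing* 17, 5 (1988), 975-988.

Ebenlendr, T., M. Krčál, and J. Sgall, "Graph Balancing: A Special Case of Scheduling Unrelated Parallel Machines," *Algorithmica* 68 (2014), 62-80.

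Garey, M. R. and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, Freeman, San Francisco, 1979.

Grüne, C. and L. Wulf, "The Complexity of Blocking All Solutions," arXiv:2502.05348, 2025.

Guruswami, V., C. Umans, and S. Vadhan, "Unbalanced Expanders and Randomness Extractors from Parvaresh-Vardy Codes," *Journal of the ACM* 56, 4 (2009), Article 20.

"On the Complexity of Partial Inverse Problems," arXiv:2612.35701, 2026.

Stockmeyer, L. J., "The Polynomial-Time Hierarchy," *Theoretical Computer Science* 3, 1 (1976), 1-22.

Ta-Shma, A., C. Umans, and D. Zuckerman, "Lossless Condensers, Unbalanced Expanders, and Extractors," *Combinatorica* 27, 2 (2007), 213-240.

Umans, C., "Hardness of Approximating $\Sigma_2^p$ Minimization Problems," *Proceedings of the 40th Symposium on Foundations of Computer Science* (1999), 465-474.

Valiant, L. G. and G. J. Brebner, "Universal Schemes for Parallel Communication," *Proceedings of the 13th Symposium on Theory of Computing* (1981), 263-277.
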